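# On the Sample Complexity of Federated Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated compositional optimization, each of $K$ devices holds its own stochastic inner function. On one device, variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ oracle calls, and the same total suffices for ordinary federated problems. For federated compositional problems, the known variance-reduced bound is $K$ times larger. We prove that this loss is inherent: every randomized algorithm needs $\tilde\Omega(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$ oracle calls. This holds with unlimited communication and memory, with reusable samples, with one deterministic outer function, and with inner functions that have only $O(\log(1/\epsilon))$ outputs. Consequently, the optimal complexity is $\tilde\Theta(K\epsilon^{-3})$ for $K\le\epsilon^{-1/2}$, and conditional stochastic optimization is polynomially harder than ordinary stochastic optimization. The proof embeds an interactive fingerprinting code in a smooth objective.

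## 1. Introduction

Meta-learning, imbalanced classification and distributionally robust learning all apply a nonlinear loss to an expectation. When the data are spread over devices, they lead to the problem studied by Gao et al. (2022):

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K f^{(k)}\big(g^{(k)}(x)\big),\qquad g^{(k)}(x)=\mathbb E_\xi[g^{(k)}(x;\xi)]\in\mathbb R^{d'}.\tag{1}$$

Their Local-SCGDM method uses $O(\epsilon^{-4})$ samples per device, a number that does not decrease with $K$. Under mean-square smoothness, variance reduction gives $O(K\epsilon^{-3})$ oracle calls in total (Jiang et al., 2022). Again, each device works as hard as it would alone.

Without composition, the devices can divide a total of $\tilde O(\epsilon^{-3})$ calls among themselves (Khanduri et al., 2021). The standard lower bound under mean-square smoothness is also of order $\epsilon^{-3}$ (Arjevani et al., 2023). This leaves a basic question: *Can the devices share the cost of solving Eq. (1), or must each one pay it in full?*

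We show that, up to logarithmic factors, each pays in full whenever $K\le\epsilon^{-1/2}$. The reason is overfitting. Estimating an inner function to accuracy $\epsilon$ costs $\epsilon^{-2}$ samples, so an algorithm would like to keep accurate estimates for a few devices and reuse them. Its iterates then depend on those devices, and a smooth objective can detect this and make them useless. In our instance, about $1/\epsilon$ descent steps exhaust $\min\{K,\epsilon^{-1/2}\}$ devices, and this repeats about $1/\epsilon$ times.

The contributions are as follows.

- We prove an $\tilde\Omega(\min\{K\epsilon^{-3},\epsilon^{-7/2}\})$ lower bound for Eq. (1), for all randomized algorithms and with logarithmic inner dimension.
- We determine the optimal complexity for $K\le\epsilon^{-1/2}$ and rule out the $\epsilon^{-3}$ rate for conditional stochastic optimization.
- We give a way to turn a branching interactive protocol into a smooth objective, and a fingerprinting code that remains secure when the optimizer backtracks.

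## 2. Related Work

### 2.1. Compositional and Federated Optimization Methods

For $K=1$, the rate of Wang et al. (2017) was improved to $O(\epsilon^{-4})$ by Ghadimi et al. (2020), and to $O(\epsilon^{-3})$ with variance reduction by Zhang & Xiao (2019).

For general $K$, Eq. (1) is also called finite-sum coupled compositional optimization (Wang & Yang, 2022). Jiang et al. (2022) obtained $O(K\epsilon^{-3})$, and Jiang et al. (2026) removed the factor $K$ when the outer gradients are linear. With infinitely many devices, Eq. (1) becomes conditional stochastic optimization (Hu et al., 2020), for which multilevel Monte Carlo gives $\tilde O(\epsilon^{-4})$ (Hu et al., 2021). The lower bounds of Hu et al. (2020) concern an abstract biased gradient oracle. They do not cover methods that evaluate the inner and outer functions separately.

Linear speedup is known when the inner function is averaged across devices before the outer function is applied (Khanduri et al., 2023). In bilevel optimization, Li et al. (2023) obtained it for a shared lower-level problem, but not for device-specific ones.

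### 2.2. Lower Bound Techniques

We use the radial clipping of Carmon et al. (2020) and the rare-event noise of Arjevani et al. (2023).

The tracing rule adapts fingerprinting codes (Boneh & Shaw, 1998; Tardos, 2008) and their use in adaptive data analysis (Hardt & Ullman, 2014). The square root behind our exponent is that of the interactive codes of Steinke & Ullman (2015). Livni (2024) connected such attacks to gradient descent. Our setting differs because the objective is fixed in advance, while the algorithm chooses its queries and can revise earlier choices. To handle this, we combine a score-function identity, as in Cai et al. (2023), with a delayed version of the dyadic counter of Dwork et al. (2010).

The smoothing step is the regularization of Lasry & Lions (1986). Hiding a singular point at the end of a long path is an idea of Hirsch et al. (1989).

## 3. A Lower Bound for Federated Compositional Optimization

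This section describes the hard instance, states the lower bound, and gives an application.

### 3.1. The Hard Instance

Descent must pass through a sequence of gates. Each gate accepts two secret keys, marked $+$ and $-$. A device holds one of them, according to the sign of its noisy copy of a hidden number. It releases the key only on receiving a password and a token. The password is the mean of a rare event in its inner function. The token is withheld once the device's noise correlates with the keys used so far.

**Parameters.** The letters $c,C$ denote absolute constants. Fix a small absolute constant $\delta$, on which they do not depend, and then a large constant $C_L$. Let $\epsilon$ be sufficiently small, and set

$$L=\lceil C_L\log(1/\epsilon)\rceil,\quad \beta=1/L,\quad Y=\lceil\epsilon^{-20}\rceil,\quad K_0=\min\{K,\lfloor\epsilon^{-1/2}L^{-8}\rfloor\},$$

$$M=K_0L,\quad T=ML^5,\quad \ell=\lfloor\epsilon^{-1}L^{-6}/(4T)\rfloor,\quad N=4T\ell.$$

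Then $\ell\ge ML$ and $\frac12\epsilon^{-1}L^{-6}\le N\le\epsilon^{-1}L^{-6}$.

Divide the devices as evenly as possible into $K_0$ *types*, with identical functions within a type. In the construction, $k$ indexes types.

There are $N$ *epochs*, numbered from $0$. Each has $T$ *periods*, and each period has $M$ *gates*. The total number of gates is $G=NTM\le N^2$. Gate $j=iM+r$, where $i\ge0$ and $r\in[M]$, has time

$$t_j=4i\ell+\ell+r\ell/M.$$

Gate times are at least $L$ apart, and epoch $e$ occupies $[eN,(e+1)N]$.

Fix smooth functions $\alpha,\psi,\chi$ with values in $[0,1]$. The function $\alpha$ increases from $0$ to $1$ on $[0,1]$, and $\psi$ does so on $[1/2,3/5]$. The function $\chi$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

Let $\operatorname{cl}(v)=\varrho(\|v\|)v/\|v\|$, where $\varrho$ is smooth and concave, equals the identity on $[0,10]$, and is constant on $[11,\infty)$. Let $H\ge0$ satisfy $\nabla H=\operatorname{cl}$ and $H(0)=0$.

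**Secrets.** A *word* is an element of $[Y]^2$. Fix unit vectors $\kappa_y\in\mathbb R^{d_0}$, one per word, with pairwise inner products at most $\delta$ in absolute value. Random vectors achieve this with $d_0=O(\log Y)$.

Any vector $\operatorname{cl}(v)$ has inner product at least $1/100$ with at most $C$ of them. Indeed, if there are $n$, then $n^2/10^4\le121(n+\delta n^2)$. Write
$$[v,y]=\psi(\langle\operatorname{cl}(v),\kappa_y\rangle).$$

Independently for each epoch, draw the following for all *seeds* $\lambda\in[Y]$, types $k$ and indices $r\in[M]$. We omit the epoch from the notation.

- Standard Gaussian vectors $\pi_\lambda,\nu_{\lambda,k}\in\mathbb R^M$. The *signal* of type $k$ is $\sigma_{\lambda,k}=\pi_\lambda+\nu_{\lambda,k}/L$.
- Words $\mathrm{pw}(k)$, $\mathrm{tok}(\lambda,k)$ and $\mathrm{key}(\lambda,r,\pm)$. Their first components encode $k$, $\lambda$ and the sign, respectively. Their second components are independent and uniform.

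A *name* is a sequence of at most $G$ words. A *root* is a name of length $iM<G$. It belongs to the epoch of period $i$, and it receives an independent uniform seed $\lambda(s)$.

The empty name is *genuine*. A genuine name of length $iM+r-1$ has two genuine children. They are obtained by appending $\mathrm{key}(\lambda,r,\pm)$, where $\lambda$ is the seed of its prefix of length $iM$.

**Tracing.** Let $s_0,\dots,s_n$ be successive genuine roots in one epoch, starting at its beginning. Let $b_i\in\{\pm1\}^M$ list the signs of the keys from $s_{i-1}$ to $s_i$, and put $\lambda_i=\lambda(s_{i-1})$.

Let $\mathcal D_n$ consist of the maximal dyadic intervals $I$ of positive integers with $\max I+|I|-1\le n$. They partition $[n]$ and include at most two of each length, so $|\mathcal D_n|\le L$. Using independent standard Gaussians $Z_{s,l}$, define *readings* and *scores* by

$$R_I=\sum_{i\in I}\langle b_i,\pi_{\lambda_i}\rangle+MZ_{s_{\max I},|I|},\qquad \mathrm{score}_k(s_n)=\sum_{i\le n}\langle b_i,\sigma_{\lambda_i,k}\rangle-\sum_{I\in\mathcal D_n}R_I.\tag{2}$$

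Type $k$ is *accused* at $s_n$ if its score exceeds $2ML^2$ at one of $s_0,\dots,s_n$. The *live* types are those not accused. If more than $K_0/2$ types are accused, however, all types are live. Thus at least half of the types are always live.

**States.** Let $W_j$ be the set of $[0,1]$-valued vectors, indexed by names of length $j$, with at most four nonzero entries. A continuous objective must allow mixtures of names. The following map keeps those mixtures small.

**Lemma 3.1.** *There is a mesh $\eta\ge Y^{-C}$, with $1/(3\eta)$ an integer, and a random map $\theta$ on $\bigcup_jW_j$ with these properties.*

1. *The vector $\theta(w)$ is nonnegative, has at most two nonzero entries, and is supported on $\{s:w(s)>2/3\}$.*
2. *$\|\theta(w)-\theta(w')\|_\infty\le\|w-w'\|_\infty/(100\eta)$.*
3. *Call $w$ singular if it has an entry equal to $1$ but $\|\theta(w)\|_\infty<1/4$. A probe reveals $\theta$ on an $\ell_\infty$-ball of radius $2\eta$ about a point of $W_j$. Any $\sqrt Y$ adaptive probes reveal a singular point with probability at most $C/\sqrt Y$.*

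Draw $\theta$ independently of the secrets. We take $C_L$ large enough that $\exp(1-L)<\eta/2$.

A name $s$ is *active* at $w$ if $\theta_s\ge1/16$ throughout the smallest closed cell of the $\eta$-grid that contains $w$. In particular, $\theta_s(w)\ge1/10$ implies that $s$ is active.

A *state* is a triple $(t,w,u')$. Here $t\in[1,N^2]$, and $w=(w_1,\dots,w_G)$ with $w_j\in W_j$. The last component $u'=(z',A',a')$ ranges over $\mathbb R\times\mathbb R^{\rm roots}\times\mathbb R^{d_0}$. Set $w_0=1$ on the empty name.

A state is *admissible* if it satisfies the following condition for every $j$ with $t_j<t$.

> $(\mathrm C_j)$: Some entry of $w_j$ equals $1$. Every name with weight above $1/3$ in $w_j$ is genuine, and its parent is active at $w_{j-1}$.

Let $\ell_i(t)=\max\{0,\min\{\ell,t-4i\ell,4(i+1)\ell-t\}\}$. Define

$$\Theta(t,w)=\Big(t,\sum_i\ell_i(t)w_{iM}\Big).$$

For a name $(s,y)$ of length $j$, define

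$$P_{(s,y)}=\mathbf 1\{(s,y)\text{ genuine}\}\,\psi(4\theta_s(w_{j-1}))\,\psi(10\langle\operatorname{cl}(a'),\kappa_y\rangle).$$

The potential of a state is

$$\Psi=\beta\Big[-t+\delta H\big((z',A')-\Theta(t,w)\big)+\delta^4\sum_j\chi(t-t_j)\sum_s(1-2P_s)w_j(s)\Big].\tag{3}$$

Its three terms advance time, copy the time and the current roots into $(z',A')$, and record keys displayed in $a'$.

**Smoothing.** Put $\|w\|_t^2=L\sum_{j\ge1}\exp(2(t-t_j))\|w_j\|^2$. This norm magnifies earlier choices exponentially.

Let $\phi_\tau$ be the Gaussian feature map, so that $\langle\phi_\tau(w),\phi_\tau(w')\rangle=\exp(-\|w-w'\|_\tau^2/2)$. Embed $(t,w)$ in a Hilbert-valued $L^2$ space by

$$\Gamma(t,w)(\tau)=\alpha(t-\tau)\phi_\tau(w),\qquad\tau\ge0.$$

Note that $\|\Gamma\|\le N$. For $u=(z,A,a)$, define

$$\Phi(U,u)=\min_\mu\Big\{2\|(U,u)-m\|^2+\mathbb E_\mu\|(\Gamma,u')-m\|^2+\mathbb E_\mu\Psi\Big\},\tag{4}$$

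where $\mu$ ranges over distributions on admissible states and $m=\mathbb E_\mu(\Gamma,u')$.

The set of all $\Gamma(t,w)$, admissible or not, is compact and independent of the secrets. Restrict $U$ to a finite-dimensional subspace that comes within $\beta^2/16$ of each of its points. Set

$$\tilde\Phi(U,u)=\Phi(N\operatorname{cl}(U/N),u)+\|U\|-N\varrho(\|U\|/N).$$

**The inner and outer functions.** Write $X=Nx=(U,u,B)$, with $B\in(\mathbb R^{d_0})^{K_0}$. A sample consists of independent bits $\xi_s\sim\mathrm{Bernoulli}(\ell^{-2})$ for roots and $\xi_e\sim\mathrm{Bernoulli}(N^{-2})$ for epochs. Define

$$\mathcal T(A;\xi)=\sum_{\text{genuine roots }s}\frac{\ell^2\xi_s}{\sqrt{K_0}}\,\psi(\operatorname{cl}(A/\ell)_s)\,\big(\mathbf 1\{k\text{ live at }s\}\kappa_{\mathrm{tok}(\lambda(s),k)}\big)_{k\le K_0},$$

$$\mathcal F_0(X;\xi)=\tilde\Phi(U,u)+\beta\delta^2\ell\big[H(B/\ell)-\langle\mathcal T(A;\xi),\operatorname{cl}(B/\ell)\rangle\big]+\beta\delta^3H(a),$$

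$$v_k=\sqrt{K_0}B_k/\ell,\qquad \omega_k(z;\xi)=\sum_eN^2\xi_e\,\chi(z/N-e-\tfrac12)\,\kappa_{\mathrm{pw}(k)},$$

$$h(z,a,v,\omega)=-\sum_{j=iM+r}\sum_{k,\lambda}\chi(z-t_j)[\omega,\mathrm{pw}(k)][v,\mathrm{tok}(\lambda,k)]\,\big\langle\operatorname{cl}(a),\kappa_{\mathrm{key}(\lambda,r,\operatorname{sign}\sigma_{\lambda,k}(r))}\big\rangle.$$

Each summand uses the secrets of its own epoch. The instance is

$$g^{(k)}(x;\xi)=\frac1{NL}\Big(\frac{\mathcal F_0(X;\xi)}N,\ z,\ a,\ v_k,\ \omega_k(z;\xi)\Big),\qquad f(y_0,y_1)=\frac{y_0}{L^2}+\frac{\beta\delta^3h(NLy_1)}{N^2L^3}.\tag{5}$$

Its inner dimension is $d'=3d_0+2$. We write $\mathcal F(X)=N^2L^3F(X/N)$. Thus $\mathcal F$ equals $\mathbb E\mathcal F_0$ plus the average over devices of $\beta\delta^3h(z,a,v_k,\mathbb E\omega_k)$.

### 3.2. Sample Complexity

We use the assumptions of Gao et al. (2022), with unit constants and deterministic outer functions. We also add the mean-square smoothness that variance reduction requires. These restrictions strengthen the lower bound. Matrix norms are Frobenius norms, so the bound also holds for operator norms.

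**Assumption 3.2.** (Smoothness) Each $\nabla f^{(k)}$ is $1$-Lipschitz, and $\mathbb E\|\nabla g^{(k)}(x;\xi)-\nabla g^{(k)}(x';\xi)\|^2\le\|x-x'\|^2$.

**Assumption 3.3.** (Bounded gradient and gap) $\|\nabla f^{(k)}\|\le1$, $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le1$, and $F(0)-\inf F\le1$.

**Assumption 3.4.** (Bounded variance) Sampled inner values and Jacobians are unbiased and have variance at most $1$.

An *oracle call* returns the value and derivative of $f^{(k)}$, or of $g^{(k)}(\cdot;\xi)$, at one point. The algorithm chooses the device and the point from the entire history. It may use a fresh sample or any earlier sample of that device. Samples are observed only through such calls.

**Theorem 3.5.** *There is an absolute constant $C_0$ with the following property. For every sufficiently small $\epsilon$ and every $K\ge1$, there is a distribution over instances of Eq. (1) that satisfy Assumptions 3.2–3.4, have a common outer function, and have $d'\le C_0\log(1/\epsilon)$. On this distribution, every randomized algorithm making at most*

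$$\frac{\min\{K\epsilon^{-3},\ \epsilon^{-7/2}\}}{\log^{C_0}(1/\epsilon)}$$

*oracle calls in total returns a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|>\epsilon$.*

Under these assumptions and for $K=O(1/\epsilon)$, the MSVR-v2 method attains $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with $O(K\epsilon^{-3})$ calls (Jiang et al., 2022, Theorem 2). This gives the following.

**Corollary 3.6.** *For $K\le\epsilon^{-1/2}$, the optimal complexity is $\tilde\Theta(K\epsilon^{-3})$ in total, or $\tilde\Theta(\epsilon^{-3})$ per device.*

*Remark* 3.7. For larger $K$, we prove the exponent $7/2$ but do not give a matching algorithm. The model dimension $d$ is finite but very large, so the theorem concerns guarantees that are independent of $d$. The logarithmic factors have not been optimized.

### 3.3. Application: Conditional Stochastic Optimization

Conditional stochastic optimization minimizes $\mathbb E_\zeta f_\zeta(\mathbb E_{\xi|\zeta}g(x;\zeta,\xi))$. Take $\zeta$ to be uniform over $\lceil\epsilon^{-1/2}\rceil$ devices. Our oracle can simulate both drawing and revisiting $\zeta$.

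**Corollary 3.8.** *If Assumptions 3.2–3.4 are imposed conditionally on $\zeta$, conditional stochastic optimization requires $\tilde\Omega(\epsilon^{-7/2})$ oracle calls. In particular, no algorithm achieves $\mathrm{poly}(d')\,\epsilon^{-a}$ with $a<7/2$.*

## 4. Proof Sketch

We first show that a stationary point either certifies passage through every gate or exposes a singular point of $\theta$. We then show that the first is expensive and the second is unlikely. All lemmas are proved in the Supplementary Materials.

**Lemma 4.1.** *Every realization of Eq. (5) satisfies Assumptions 3.2–3.4.*

**Lemma 4.2.** *If $\|\nabla\mathcal F(X)\|\le\beta^2/4$, then $\|U\|<10N$. Moreover, the support of an optimal measure in Eq. (4) contains either*

- *(a) a state with $t=N^2$, or*
- *(b) a state with $t=t_j$ and $w_{j-1}$ singular, for some $j$.*

**Lemma 4.3.** *Each $(U,u)$ with $\|U\|\le11N$ determines a list of at most $CN^4$ names and $CN^4$ probes, independently of the secrets and of $\theta$.*

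*The value and gradient of $\Phi$ at $(U,u)$ are determined by the probe answers and by which listed names are genuine. This remains true if the genuine names are replaced by any other set. In case (a), a genuine name of length $G$ is listed. In case (b), a probe reveals a singular point.*

The remaining information is described by a *tracing game* with two moves.

- The player may *open* a type in an epoch, receiving its password.
- The player may *activate* an earned root, receiving its seed, its readings from Eq. (2), and the tokens of its live types.

Whenever a type is open and live at an activated root of the same epoch, the player receives its signal and the $M$ keys matching that signal's signs. A name is *earned* if each of its words was received for the corresponding gate and root.

The game differs from Section 3.1 in two ways. A type can be newly accused at a root only if it is already open when that root is activated. Also, the game halts if two activated roots have the same seed.

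**Lemma 4.4.** *Suppose the player makes at most $\epsilon^{-5}$ moves. With probability at least $1-\epsilon$, the game does not halt and its accusations agree with Section 3.1.*

*For each epoch, the probability of earning a name that reaches its end, using fewer than $K_0/2$ openings and at most $M^3$ activations in that epoch, is at most $C/L^2$.*

**Lemma 4.5.** *An algorithm making $n\le\epsilon^{-4}$ calls defines a player making at most $\epsilon^{-5}$ moves. In expectation, this player makes at most $2n/N^2$ openings and $Cn/\ell^2$ activations.*

*The probability that the output's list contains a genuine name of length $G$ exceeds the probability that the player earns one by at most $2\epsilon$.*

*Proof of Theorem 3.5.* Let $n\le K_0N^3/L^{10}$. Let $P$ be the probability that the player earns a name of length $G$. In that event, each of the $N$ epochs is either completed within the budgets of Lemma 4.4 or exceeds one of them. Therefore

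$$NP\le\frac{CN}{L^2}+\frac{2}{K_0}\cdot\frac{2n}{N^2}+\frac{Cn}{M^3\ell^2}\le\frac{CN}{L},$$

where we used $M^3\ell^2=K_0N^2/(16L^9)$. By Lemmas 4.3 and 4.5, case (a) has probability at most $C/L$.

For case (b), give the algorithm all randomness except $\theta$. By Lemma 4.3, its calls and output need at most $C(n+1)N^4\le\sqrt Y$ probes. Lemma 3.1 bounds the probability of this case by $C/\sqrt Y$.

By Lemma 4.2, with probability at least $1/2$,

$$\|\nabla F(\hat x)\|>\frac{\beta^2}{4NL^3}\ge\frac{\epsilon L}4>2\epsilon.$$

Finally, $K_0N^3/L^{10}\ge c\min\{K\epsilon^{-3},\epsilon^{-7/2}\}/L^{36}$. □

## 5. Conclusion

Device-specific inner functions create a cost that communication, memory and variance reduction cannot remove. Up to logarithmic factors, the total cost grows linearly with $K$ at least until $K=\epsilon^{-1/2}$, even when the inner dimension is logarithmic. The construction uses an outer function whose Hessian varies rapidly. It therefore does not apply under the Lipschitz Hessian assumption that is common in model-agnostic meta-learning.

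## A. Supplementary Materials

### A.1. Proof of Lemma 3.1

**A planar map with a hidden zero.** Let $\gamma$ be piecewise linear and zero on $(-\infty,1]$, with independent uniform values in $[0,Y]$ at the integers $2,3,\dots$. Put $\Lambda_S(v)=(1-\operatorname{dist}(v,S))_+$ and

$$\varphi(p)=p-\Lambda_{[-1,Y+1]}(p_1)\Big(Y\Lambda_{\{0\}}(p_2-\gamma(p_1)),\ \gamma(p_1)\Lambda_{[-1,1]}(p_2-\gamma(p_1))\Big).$$

This map is $CY^2$-Lipschitz. It is the identity when $|p_2-\gamma(p_1)|\ge2$ or $\|p\|\ge3Y$.

Suppose $\|\varphi(p)\|<1/4$. The first coordinate forces $-1<p_1<Y+1$. If $|p_2-\gamma(p_1)|\ge1$, then $|p_1|<1/4$, so $\gamma(p_1)=0$ and $|\varphi_2(p)|\ge1$, a contradiction. Hence $\varphi_2(p)=p_2-\gamma(p_1)$, and

$$|p_2-\gamma(p_1)|<1/4,\qquad p_1>Y/2.\tag{6}$$

Consider $4\sqrt Y$ adaptive requests for $\varphi$ on discs of radius $1/Y$. After request $i$, with center $p$, reveal $\gamma$ up to $3i$. This answers the request if $p_1\le3i-1$. Otherwise answer with the identity.

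The latter answer is correct, and the disc contains no point satisfying Eq. (6), unless $|p_2-\gamma(p_1)|\le4$. This has probability at most $16/Y$, because $\gamma(p_1)$ is a convex combination of two previously unrevealed values. Thus the requests encounter Eq. (6) with probability at most $C/\sqrt Y$.

**Reducing three entries to two.** Identify the plane isometrically with $\mathbf 1^\perp\subset\mathbb R^3$. For $b\ge0$ with $\|b\|_1\le4$, let $p$ be $Y^2$ times the projection of $b$ onto this plane. Put

$$p'=p+\min\{1,100\min_i b_i\}(\varphi(p)-p).$$

Let $\mathcal R(b)$ be $16(p'-\min_ip'_i\,\mathbf 1)$, scaled down if necessary to have $\ell_1$-norm at most $\|b\|_1$.

The map $\mathcal R$ is $Y^C$-Lipschitz. Its output is nonnegative with at most two nonzero entries, and $\mathcal R(b)=b$ when $\min_i b_i=0$. It loses mass only if $\|p'\|<1/4$. In that case either Eq. (6) holds, or $\min_ib_i<1/100$ and $\|p\|\le3Y$. The second alternative gives $\|b\|_1\le0.1$.

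**The selector.** Order the names, and apply $\mathcal R$ to any three coordinates in that order. For $b=(3w-2)_+$, apply $\mathcal R$ to the first three entries of its support, add the fourth entry, and apply $\mathcal R$ again. Call the result $\theta(w)$.

If one of the four entries vanishes, the result is $\mathcal R(b)$, so the definition is consistent across supports. It is $Y^C$-Lipschitz, as one sees by joining two vectors through their coordinatewise minimum.

Choose $\eta$ to be a sufficiently small inverse power of $Y$, divided by $3$. Properties 1 and 2 follow. Each probe is answered by four discs: one for the first application of $\mathcal R$, and one for each possible surviving pair.

If $w$ has an entry equal to $1$ and neither application encounters Eq. (6), at least $0.8$ of mass remains. Then $w$ is not singular, which proves Property 3. □

### A.2. Proof of Lemma 4.1

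We first record facts used in the later proofs. The map $\Theta$ is $3$-Lipschitz in $t$. It is $1$-Lipschitz in $w$ for $\|\cdot\|_t$, because $\ell_i(t)\le\exp(t-t_{iM})$ for $i\ge1$. If $\chi(t-t_j)\ne0$, then $t-t_{j-1}\ge L-1$, which absorbs the Lipschitz constant of $\theta$. Hence, on all states,

$$-2\beta\le\partial_t\Psi\le-\beta/2,\qquad|\Psi(t,w,u')-\Psi(t,\tilde w,u')|\le\beta\|w-\tilde w\|_t,\qquad\|\nabla_{u'}\Psi\|\le\beta.\tag{7}$$

Time derivatives are one-sided where necessary.

The admissible pairs $(t,w)$ form a compact set, and Eq. (4) is coercive in $\mathbb E\|u'\|^2$. Its minimum is therefore attained. With $V=(U,u)$, it can be rewritten as

$$\Phi(V)=-2\|V\|^2+\min_\mu\big\{\|2V-m\|^2+\mathbb E_\mu[\|(\Gamma,u')\|^2+\Psi]\big\}.$$

The second term is a Moreau envelope of a convex function of $m$. Thus $m$ is unique and $2$-Lipschitz in $V$, and $\nabla\Phi=4(V-m)$ is $12$-Lipschitz.

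Put $(U^\sharp,u^\sharp)=2V-m$. Optimality in $\mu$ says that every support state minimizes

$$Q=\|U^\sharp-\Gamma\|^2+\|u^\sharp-u'\|^2+\Psi\tag{8}$$

over admissible states. Varying $u'$ gives $u'=u^\sharp-\frac12\nabla_{u'}\Psi$, and therefore

$$\nabla_u\Phi=\mathbb E_\mu\nabla_{u'}\Psi,\qquad\|u'-u\|\le\beta.\tag{9}$$

Decreasing $t$ preserves admissibility. So each support state with $t>1$ satisfies

$$\langle U^\sharp-\Gamma,\partial_t\Gamma\rangle\ge-\beta.\tag{10}$$

We now check the assumptions. On $\|U\|\le11N$, we have $\|\nabla\Phi\|\le CN$. The clipping map has second derivative at most $C/N$. Hence $\tilde\Phi$ is $C$-smooth and $CN$-Lipschitz.

At any point, at most $C$ summands of $\mathcal T$ contribute, and $\ell^2\xi_s$ has root mean square $\ell$. The random term of $\mathcal F_0$ thus has root mean square value, gradient and Hessian operator norm at most $C\ell^2$, $C\ell$ and $C$. For $\omega_k$, the corresponding bounds are $CN$, $C$ and $C/N$.

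Substitute these bounds into Eq. (5), and integrate second derivatives along segments. All the constants for $g^{(k)}$ are at most $C\sqrt{d_0}/L\le1$. Unbiasedness holds because the sample space is finite.

At most $C$ summands of $h$ contribute at any point, so $h$ and its first two derivatives are bounded by $C$. This gives the conditions on $f$. Finally, $\mathcal F(0)\le C$ and $\mathcal F\ge-CN^2$, so $F(0)-\inf F\le1$. □

### A.3. Proof of Lemma 4.2

For $\|U\|\ge10N$, the radial derivative of $\tilde\Phi$ is at least $36N\varrho'+1-\varrho'\ge1$. Thus $\|U\|<10N$, where $\tilde\Phi=\Phi$. By the choice of the finite-dimensional subspace,

$$\|U^\sharp-\mathbb E_\mu\Gamma\|\le\beta^2.\tag{11}$$

**Step 1: The support is small.** Let $(t^*,w^*)$ belong to a support state of largest time, and write $\Gamma^*=\Gamma(t^*,w^*)$. For a support state, put

$$D=t^*-t+\|w-w^*\|_{t^*},\qquad o_\tau=\langle\phi_\tau(w),\phi_\tau(w^*)\rangle.$$

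We claim that $D\le C\beta^{1/4}$ throughout the support. If $t^*=1$, this follows from $t_1\ge\ell$. Otherwise,

$$\langle\Gamma^*-\Gamma,\partial_t\Gamma^*\rangle=\int\alpha'(t^*-\tau)\big[\alpha(t^*-\tau)-\alpha(t-\tau)o_\tau\big]d\tau\ge c\min\{1,D^2\}.$$

Indeed, the bracket dominates both $\alpha(t^*-\tau)-\alpha(t-\tau)$ and $\alpha(t^*-\tau)(1-o_\tau)$. Eqs. (10) and (11) now give $\mathbb E_\mu\min\{1,D^2\}\le C\beta$.

Let $\Delta_\tau=\|\Gamma(\tau)-\Gamma^*(\tau)\|$ and $\Delta=\|\Gamma-\Gamma^*\|$. Since $\Delta_\tau\le C\min\{1,D\}$,

$$\sup_\tau\|\mathbb E_\mu\Gamma(\tau)-\Gamma^*(\tau)\|\le C\sqrt\beta.\tag{12}$$

Fix a support state. Let $t^\circ\in[1,t]$ be the largest time with $\|w-w^*\|_{t^\circ}\le1$. For $\tau\le t^\circ-1$, we have $\Delta_\tau\le\exp(\tau-t^\circ)$. For $t^\circ<\tau\le t^*-1$, we have $\Delta_\tau^2\ge1/2$. Therefore $t^*-t^\circ\le1+2\Delta^2$ and $\int\Delta_\tau d\tau\le C(1+\Delta^2)$.

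Applying Eq. (7) through time $t^\circ$ also gives $|\Psi(t,w,u')-\Psi(t^*,w^*,u')|\le C\beta(1+\Delta^2)$. Compare these two states in Eq. (8), using Eqs. (11) and (12). The result is

$$\Delta^2\le C\sqrt\beta(1+\Delta^2).$$

Expanding $\Delta^2$ shows that it is at least $c\min\{1,D^2\}$. This proves the claim.

**Step 2: An admissible point lies near the mean.** Introduce coordinates

$$p=\Big(\sqrt{c_1}(t-t^*),\ \big(\sqrt{c_2L}\exp(t^*-t_j)(w_j-w_j^*)\big)_j\Big),$$

where $c_1=\int\alpha'^2$ and $c_2=\int_0^{t^*}\alpha(\tau)^2\exp(-2\tau)d\tau$.

The Gaussian feature map has an isometric first derivative orthogonal to the map itself. Its second derivative is bounded independently of dimension. Hence $D_p\Gamma(0)$ is an isometry, and $\|D_p^2\Gamma\|\le C$ for $\|p\|\le1$.

Let $\bar p=\mathbb E_\mu p$. We claim that some admissible $p'$ satisfies

$$\|p'-\bar p\|^2\le(1-c)\,\mathbb E_\mu\|p-\bar p\|^2.\tag{13}$$

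Work in the smallest coordinate box containing the support. Let $J$ be the number of gates with $t_j<t^*$. By Step 1, entries of $w_J$ vary by less than $1/6$. Entries of earlier $w_j$ vary by less than $\eta/2$.

For $j\le J$, call an entry *low*, *middle* or *high* according as its mean lies in $[0,1/6)$, $[1/6,1/2]$ or $(1/2,1]$. Within the box, sparsity constrains only low entries. Activity, and the existence of an entry equal to $1$, depend only on high entries. Only middle entries can cross $1/3$.

The admissible part of the box is therefore a product over the following groups of coordinates:

- the low entries of $w_j$, for each $j\le J$;
- all entries of $w_j$, for each $j>J$;
- the high entries of $w_{j-1}$ with the middle entries of $w_j$, for each $j<J$;
- time, the high entries of $w_{J-1}$, and the middle and high entries of $w_J$.

It suffices to prove Eq. (13) for each group.

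Assign a threshold to each coordinate. It is $0$ in the first two kinds of group, $1/3$ for middle entries, and $1$ for high entries of $w_J$. For other high entries it is the multiple of $\eta$ nearest the mean. For time it is $t_J$, with $t_0=0$.

Call coordinate $i$ of a support point *free* if it lies strictly on the same side of its threshold as $\bar p_i$. Otherwise call it *blocked*. Moving free coordinates to their means and blocked coordinates to their thresholds preserves the group's constraints.

Let $\varsigma_i$ be the distance from $\bar p_i$ to its threshold, in the coordinates $p$. Let $q_i$ be the probability that coordinate $i$ is blocked. Let $E$ be the squared distance from the group's mean to its admissible set. Every support point satisfies $E\le\sum_{i\text{ blocked}}\varsigma_i^2$, so $E\le\sum_iq_i\varsigma_i^2$.

Cantelli's inequality gives $\operatorname{Var}(p_i)\ge(q_i+q_i^2)\varsigma_i^2$. Thus the group's variance is at least $E+\sum_iq_i^2\varsigma_i^2$.

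At most nine coordinates have $q_i<1/2$. For the first two kinds of group, this follows from $\sum_i(1-q_i)\le4$. The other groups have at most nine coordinates.

If the coordinates with $q_i\ge1/2$ have $\sum\varsigma_i^2\ge E/2$, then $\sum q_i^2\varsigma_i^2\ge E/8$. Otherwise, every support point has a blocked coordinate among the exceptional nine with $\varsigma_i^2\ge E/18$. One such coordinate has $q_i\ge1/9$. In both cases the variance is at least $(1+c)E$, which proves Eq. (13).

**Step 3: The support sits at a gate.** Let $\rho$ be the largest value of $\|p-\bar p\|$ on the support. By Taylor's theorem and Eq. (11),

$$\|U^\sharp-\Gamma(p)\|=\|p-\bar p\|+O(\rho^2+\beta^2)\quad\text{when }\|p-\bar p\|\le\rho.$$

If $\rho\ge\beta$, compare a farthest support point with $p'$ in Eq. (8). This gives $c\rho^2\le C\rho^3+C\beta\rho$. By Step 1, we conclude that $\rho\le C\beta$.

It follows that $\nabla_p\|U^\sharp-\Gamma(p)\|^2=2(p-\bar p)+O(\beta^2)$ on the support. Eq. (8) then implies the following rule.

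> At a support state where a coordinate of $p$ is smallest, no admissible increase of that coordinate can decrease $\Psi$ at a rate exceeding $C\beta^2$. The same holds for decreases where it is largest.

Apply this to time, using Eq. (7). An earliest support state cannot move forward. Either $t=N^2$, which is case (a), or $t=t_j$ and the state violates $(\mathrm C_j)$.

Suppose the latter holds and its $w_{j-1}$ is not singular. We derive a contradiction. Write $j=iM+r$.

Some name $s$ has $\theta_s(w_{j-1})\ge1/4$. Across the support, $\theta(w_{j-1})$ varies by at most $1/100$. Following the earlier constraints backward shows that $s$ is genuine, and that its prefix $s_0$ of length $iM$ has $w_{iM}(s_0)>2/3$.

**Step 4: The devices display a key.** Stationarity in $(z,A)$, together with Eq. (9), gives

$$\big\|\mathbb E_\mu\operatorname{cl}((z',A')-\Theta)\big\|\le C\delta.$$

The arguments differ by $O(\beta)$ across the support. Hence $(z,A)=(t_j,\ell w_{iM})+O(\delta)$. At most four roots contribute to $\bar{\mathcal T}=\mathbb E_\xi\mathcal T$, and $s_0$ contributes with full weight.

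Stationarity in $B$ gives $\operatorname{cl}(B/\ell)=D\operatorname{cl}(B/\ell)\bar{\mathcal T}+O(\delta)$. Since $\|\bar{\mathcal T}\|\le4$ and $\|D\operatorname{cl}\|\le1$, clipping is inactive. Thus $B/\ell=\bar{\mathcal T}+O(\delta)$.

For all but a $C\delta^2$ fraction of types, $v_k$ is within $0.1$ of $\sqrt{K_0}\bar{\mathcal T}_k$. Each such type recognizes at most four tokens. If it is live at $s_0$, then $[v_k,\mathrm{tok}(\lambda(s_0),k)]=1$. Its password factor equals $1$ for its own type and $0$ for every other type.

As a function of $a$, the average of $h$ over devices is therefore $-\langle\operatorname{cl}(a),\bar\kappa\rangle$. Here $\bar\kappa$ is a nonnegative combination of code vectors with total weight at most $5$.

At least half of the types are live, and each type contains between $1/(2K_0)$ and $2/K_0$ of the devices. So one of the two words $y=\mathrm{key}(\lambda(s_0),r,\pm)$ has weight at least $0.1$ in $\bar\kappa$.

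Stationarity in $a$ now gives $a=\bar\kappa+O(\delta)$, by the argument used for $B$. Hence the child $s^+=(s,y)$ has $P_{s^+}=1$ throughout the support.

**Step 5: The gate opens.** We have $\partial\Psi/\partial w_j(s')=\beta\delta^4(1-2P_{s'})$. When $P_{s'}\in\{0,1\}$, its magnitude in the coordinates $p$ is at least $c\beta\delta^4/\sqrt L$. This exceeds $C\beta^2$, so the rule of Step 3 applies.

Let $\mathcal S$ consist of the genuine children of the names in the support of $\theta(w_{j-1})$ at the earliest state. Then $|\mathcal S|\le4$.

1. If $s'\notin\mathcal S$, then $P_{s'}=0$ throughout the support. Any support state past the gate has $w_j(s')\le1/3$. Decreasing this entry is admissible, so it vanishes throughout the support.
2. Increasing $w_j(s^+)$ now respects sparsity, and its parent is active. Hence $w_j(s^+)=1$ throughout the support.
3. Every other entry can now be decreased admissibly. It therefore vanishes unless its $P_{s'}$ is positive somewhere on the support. In that case $s'$ is genuine, and its parent has selector weight at least $1/8-1/100$ everywhere, so the parent is active.

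Thus every support state satisfies $(\mathrm C_j)$, a contradiction. □

### A.4. Proof of Lemma 4.3

The Gaussian kernel is positive, so $\langle\mathbb E_\mu\Gamma,\partial_t\Gamma(t,w)\rangle\ge0$. Also $\langle\Gamma,\partial_t\Gamma\rangle=1/2$. By Eq. (10), every support state with $t>1$ satisfies

$$\langle U,\partial_t\Gamma(t,w)\rangle\ge1/5.\tag{14}$$

This condition involves neither the secrets nor $\theta$.

Put $R=11N$. Among all pairs $(t,w)$ satisfying Eq. (14), choose a maximal family whose vectors $\partial_t\Gamma$ have pairwise inner products at most $1/(50R^2)$. Call its members *anchors*. For $n$ anchors, Cauchy–Schwarz gives $n^2/25\le CR^2n+n^2/50$. Hence $n\le CN^2$.

For any two pairs,

$$\langle\partial_t\Gamma(t,w),\partial_t\Gamma(\tilde t,\tilde w)\rangle\le C\exp(-c\|w-\tilde w\|_t^2).$$

By maximality, every pair satisfying Eq. (14) has an anchor with $\|w-\tilde w\|_t\le C\sqrt{\log N}\le\sqrt L/10$. Consequently,

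$$t>t_j\ \Rightarrow\ \|w_j-\tilde w_j\|\le1/10,\qquad t>t_j-1\ \Rightarrow\ \|w_{j-1}-\tilde w_{j-1}\|\le\eta.\tag{15}$$

Probe every $\tilde w_j$ of every anchor, including $j=0$. List the names in their supports. Also list their children obtained by appending any of the at most $C$ words with $\langle\operatorname{cl}(a),\kappa_y\rangle\ge1/100$. There are at most $CN^2G\le CN^4$ items.

Consider the states with $\|u'-u\|\le\beta$ that either have $t=1$ or satisfy Eq. (14). By Eq. (15), the listed information determines both admissibility and $\Psi$ on this region.

Every optimal measure is supported in this region, whichever names are declared genuine. The listed information therefore determines $\Phi$, the mean $m$, and $\nabla\Phi$.

The assertions about cases (a) and (b) follow from Eq. (15) and $(\mathrm C_G)$. □

### A.5. Proof of Lemma 4.4

A seed collision has probability at most $\epsilon^{-10}/Y$. Let $\mathcal G$ be the event that the following bounds hold at every activation before the game halts:

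- the new root has $\|\pi_\lambda\|_1\ge M/2$ and $\|\nu_{\lambda,k}\|_\infty\le\sqrt L$ for every $k$;
- its noises satisfy $|Z_{s,l}|\le\sqrt L$ for every $l\le T$;
- every unopened type has $\sum_{i\le n}\langle b_i,\nu_{\lambda_i,k}\rangle\le\sqrt{TML}=ML^3$ along the path to that root.

Each bound concerns Gaussians independent of the player's view at that moment. Gaussian concentration and a union bound give $\Pr(\mathcal G^c)\le\epsilon^{100}$ when $C_L$ is large.

By Eq. (2),

$$\mathrm{score}_k(s_n)=\frac1L\sum_{i\le n}\langle b_i,\nu_{\lambda_i,k}\rangle-M\sum_{I\in\mathcal D_n}Z_{s_{\max I},|I|}.\tag{16}$$

On $\mathcal G$, an unopened type has score at most $ML^2+ML^{3/2}\le2ML^2$. This proves the first assertion.

Now fix an epoch. Stop when the player earns a name reaching its end, or just before it exceeds either budget. Let $\pi$ stack all vectors $\pi_\lambda$ of the epoch.

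If the player succeeds, let $b$ place the sign vectors of a successful path in the corresponding seed blocks. Otherwise let $b=0$. Then $b$ is determined by the view, and $\|b\|^2\le TM=M^2L^5$.

Apart from independent side information, the view is determined by adaptively chosen Gaussian measurements of $\pi$. These are the signals $\pi_\lambda+\nu_{\lambda,k}/L$ and the readings, which we write as $\langle b_I,\pi\rangle+MZ_I$. The accusations are functions of these measurements.

The posterior density of $\pi$ is thus the prior times the measurement likelihoods, up to normalization. Its logarithmic gradient has conditional mean zero. Taking the inner product with $b$ gives

$$\mathbb E\langle b,\pi\rangle=L\,\mathbb E\sum_{\text{revealed }(\lambda,k)}\langle b_\lambda,\nu_{\lambda,k}\rangle+\frac1M\,\mathbb E\Big\langle b,\sum_{\text{revealed readings}}Z_Ib_I\Big\rangle.\tag{17}$$

**The left side.** Each sign in $b$ agrees with some signal. On $\mathcal G$, it can disagree with $\pi$ only at an entry of magnitude at most $L^{-1/2}$. Success therefore gives

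$$\langle b,\pi\rangle\ge T(M/2-2M/\sqrt L)\ge M^2L^5/4.$$

**The signals.** Fewer than $K_0/2$ types are open, so no accused type becomes live again. For an open type, let $s_n$ be the last root of the epoch on the successful path at which it is live. On $\mathcal G$, its score there is at most $2ML^2$. Eq. (16) gives

$$\sum_{i\le n+1}\langle b_i,\nu_{\lambda_i,k}\rangle\le L(2ML^2+ML^{3/2})+M\sqrt L\le4ML^3.$$

This sum contains all of that type's revealed signals on the path. On $\mathcal G$, the signal term in Eq. (17) is therefore at most $LK_0\cdot4ML^3=4M^2L^3$.

**The readings.** A reading of length $l$ attached to a root $s$ is revealed only after a chain of $l$ roots starting at $s$ has been activated. For fixed $l$, these chains are disjoint for distinct $s$, because their starting levels are multiples of $l$.

Hence at most $M^3/l$ readings of length $l$ are revealed. Each has $\|b_I\|^2=lM$, so $\sum\|b_I\|^2\le M^4L$.

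Each $Z_I$ is fresh when its reading is requested. Martingale orthogonality and Cauchy–Schwarz bound the last term of Eq. (17) by

$$M^{-1}\sqrt{M^2L^5}\sqrt{M^4L}=M^2L^3.$$

Finally, the left side and the signal term have second moments at most $\epsilon^{-20}$, as one sees by summing norms over the at most $M^3$ activated roots. Their contributions on $\mathcal G^c$ are therefore at most $1$ in total. We obtain

$$\tfrac14M^2L^5\Pr(\text{success}\cap\mathcal G)\le5M^2L^3+1,$$

which proves the second assertion. □

### A.6. Proof of Lemma 4.5

The player knows $\theta$, draws the sample bits itself, and runs the algorithm with the following replies.

For an inner call, it evaluates $\Phi$ and $\mathcal T$ with "earned" in place of "genuine". At most $C$ earned roots have a nonzero $\psi$-factor in $\mathcal T$. The player inspects their bits and activates those whose bit is $1$.

At most two epochs have a nonzero $\chi$-factor in $\omega_k$. The player inspects their bits and opens the queried type when a bit is $1$.

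For an outer call, it keeps only those summands of $h$ whose password and token it has received. It also holds the keys in those summands. Since $\psi$ and $\chi$ have zero derivative wherever they vanish, this information suffices for gradients as well as values.

Every newly inspected bit is independent of the past, even if the sample is being reused. Inspecting the same bit again causes no new move. This gives the stated expected counts, and at most $Cn\le\epsilon^{-5}$ moves.

Couple this run with the real one. By Lemma 4.3, they agree until one of the following occurs:

1. the first assertion of Lemma 4.4 fails;
2. a listed name, or a root with a nonzero $\psi$-factor, is genuine but unearned;
3. an outer query matches an unrevealed password or token.

Include the output's list in event 2. We bound these events in the simulated run, where unrevealed seeds and second components of words remain uniform.

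For an unearned name, consider its first unearned word and the preceding root. If that root is activated, the word is correct with probability at most $1/Y$. Otherwise, the root's seed coincides with an activated seed with probability at most $\epsilon^{-5}/Y$. Failing that, the word is again correct with probability at most $1/Y$.

At most $C(n+1)N^4\le C\epsilon^{-8}$ names are examined, so event 2 has probability at most $C\epsilon^7$. Each outer query matches at most $C$ words, so event 3 has probability at most $CnK_0/Y$. Together with Lemma 4.4, the three events have total probability at most $2\epsilon$.

Outside these events, the runs agree and every genuine name in the output's list is earned. □
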